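# Features invisible to score ranking in multi-label Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a feature ranking method for multi-label classification, due to Teisseyre, which regresses each label on the other labels and tests an added feature with the score statistic. We ask whether it places all relevant features before the irrelevant ones when the features are independent and the labels follow the Ising model behind the method. The answer depends sharply on the number of labels $K$. The basic ranking is consistent if and only if $K\le2$, the ranking with interactions if and only if $K\le3$, and the extension to interactions of order $d$ if and only if $K\le d+2$. These thresholds hold for every nondegenerate feature distribution with finite variance. Above them, a Gaussian feature can predict the whole label vector with probability arbitrarily close to one while all its population scores are exactly zero. No fixed order of interactions removes the problem, even for conditionally independent labels. A least squares ranking of similar cost is consistent for every $K$.

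## 1. Introduction

Multi-label classification arises in text categorization, image annotation and medical diagnosis. The task is to predict binary labels $\mathbf y=(y_1,\dots,y_K)^T$ from features $\mathbf x=(x_1,\dots,x_p)^T$. When $p$ is large, one often ranks the features by a cheap importance measure and keeps the top of the list. A basic requirement is that, given enough data, the relevant features come first.

Teisseyre [1] derived such rankings from the Ising model. For each $k$, one fits the logistic regression of $y_k$ on the other labels. The procedure *ising+score* adds up the score statistics for including $x_j$ in these regressions. The procedure *ising inter+score* also includes the statistics for the products $x_jy_l$. The aim is to find features whose effect appears only when the other labels are held fixed.

Theorem 1 of [1] shows that the statistic diverges when the regression containing the single feature $x_j$ is correct and its coefficient is nonzero. The Ising simulations in [1], however, have many independent Gaussian features acting together. The one-feature regressions are then misspecified in general. This leaves a natural question. *If the features are independent and the Ising model is true, can conditioning on the other labels hide a relevant feature?*

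We show that it can, and we determine for which $K$.

- The ranking with interactions of order $d$ is consistent exactly when $K\le d+2$ (Theorem 1). The two procedures above are the cases $d=0$ and $d=1$.
- Above this threshold, the hidden feature can be Gaussian and predict all labels almost perfectly, while the other features together do almost no better than a coin toss (Theorem 2).
- For every $d$, a feature can be hidden even when the labels are conditionally independent logistic responses (Theorem 3).

Section 2 reviews related work. Section 3 defines the rankings and states the results. Section 4 describes a consistent alternative, Section 5 works out a small example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Related work

Marginal screening for one response was developed in [2, 3]. The closest general theory is conditional screening by Barut, Fan and Verhasselt [4]. They show that the population coefficient of an added feature vanishes exactly when its covariance with the residual of the smaller model vanishes. Their sure screening theorem assumes a lower bound on this covariance. We ask when the label model itself forces such a covariance to be nonzero for at least one label. Screening with several responses is studied in [5], and the joint estimation of Ising models with covariates in [6].

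Two known effects underlie our constructions. First, adjusting for another response can bias an association through collider bias [7]. Second, methods based on local conditional distributions are insensitive to the weights of well separated modes. For score matching this was observed in [8]. Koehler, Heckett and Risteski [9] quantified it through isoperimetry and developed an analogy for pseudo-likelihood. Jayakumar et al. [10] show that strongly metastable distributions have, on average, nearly the same single-site conditionals as the stationary distribution.

For positive distributions, the second effect makes a signal small, and a small signal is still found with enough data. We show that the signal can be exactly zero within the correct model, and we find the smallest number of labels for which this happens. To our knowledge, neither fact was known. Our positive result uses the classical correspondence between logit and log-linear models [11].

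## 3. Score rankings and invisible features

Write $\mathbf y_{-k}$ for the labels other than $y_k$, and put $|\mathbf y|=\sum_ky_k$ and $y_T=\prod_{l\in T}y_l$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ on $\{0,1\}^K$, and let $\mathcal P_d^{(k)}$ consist of those not involving $y_k$. Put $D_kf=f|_{y_k=1}-f|_{y_k=0}$ and $\sigma(t)=1/(1+e^{-t})$. The indicator function is $I(\cdot)$.

Throughout, the features are independent and nondegenerate, with finite variances. We observe $n$ independent copies of $(\mathbf x,\mathbf y)$, indexed by a superscript $(i)$, and let $n\to\infty$ with the model fixed.

### 3.1. Models and rankings

Fix $d\ge0$ and put $\bar d=\max(d,1)$. The model $\mathcal M_d$ consists of the distributions

$$
P(\mathbf y\mid\mathbf x)=\frac1{N(\mathbf x)}\exp\Big[Q_0(\mathbf y)+\sum_{j=1}^px_jQ_j(\mathbf y)\Big],\qquad Q_0\in\mathcal P_{\bar d+1},\quad Q_1,\dots,Q_p\in\mathcal P_{d+1}. \tag{1}
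$$

Thus $\mathcal M_0$ is the Ising model with constant interactions, and $\mathcal M_1$ is the Ising model with feature-dependent interactions. A feature $x_j$ is *relevant* if $Q_j$ is not constant.

The *ranking of order $d$* first fits, for each $k$, a logistic regression for $y_k$ with log-odds in $\mathcal P^{(k)}_{\bar d}$. Let $\hat p_k$ be the fitted probability. The score statistic for an added variable $w$ is

$$
u_k(w)=\frac{\big[\sum_iw^{(i)}(y_k^{(i)}-\hat p_k^{(i)})\big]^2}{\min_{q\in\mathcal P^{(k)}_{\bar d}}\sum_i\hat p_k^{(i)}(1-\hat p_k^{(i)})\big(w^{(i)}-q(\mathbf y^{(i)})\big)^2}.
$$

Features are sorted by decreasing values of

$$
imp_d(x_j)=\sum_{k=1}^K\ \sum_{T\not\ni k,\ |T|\le d}u_k(x_jy_T).
$$

Order $0$ is *ising+score* and order $1$ is *ising inter+score*. The ranking is *consistent in $\mathcal M_d$* if, for every $p$ and every distribution (1), all relevant features precede all irrelevant ones with probability tending to one.

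We include intercepts, which the formulas in [1] omit. Without them, an irrelevant feature with nonzero mean can have a statistic of order $n$. Remark 1 in the Appendix gives a counterexample for the intercept-free form of *ising+score* as well.

### 3.2. Population scores

Let $\pi$ be the marginal distribution of $\mathbf y$. It is positive, so each population log-likelihood is strictly concave and has a unique maximizer, which depends smoothly on $\pi$. Let $p_k(\mathbf y_{-k})$ be the resulting probability and let $r_k=y_k-p_k$. The fit is characterized by

$$
E[q\,r_k]=0\qquad\text{for all }q\in\mathcal P^{(k)}_{\bar d}. \tag{2}
$$

We call $x_j$ *invisible at order $d$* if

$$
E[x_j\,q\,r_k]=0\qquad\text{for all }k\text{ and all }q\in\mathcal P^{(k)}_d, \tag{3}
$$

and *visible* otherwise.

**Proposition 1.**

1. *If $x_j$ is visible, then $imp_d(x_j)/n$ converges in probability to a positive constant.*
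2. *If $x_j$ is invisible, then $imp_d(x_j)$ converges in distribution. Every irrelevant feature is invisible.*
3. *If $x_j$ is invisible and $x_l$, $l\ne j$, is irrelevant, then $\liminf_nP[imp_d(x_l)>imp_d(x_j)]>0$.*

Consistency is therefore equivalent to the visibility of all relevant features. By concavity, (3) also means that the added terms have zero population coefficients in the enlarged regressions, so refitting those regressions would not help.

The next two facts hold for every $K$.

**Proposition 2.** *In the model $\mathcal M_d$:*

1. *$\operatorname{Cov}(x_j,Q_j(\mathbf y))>0$ for every relevant feature $x_j$.*
2. *If there is a relevant feature, then some relevant feature is visible at order $d$.*

In $\mathcal M_0$, part 1 says that every relevant feature is marginally correlated with some label. Any failure in that model is caused by conditioning on the other labels.

### 3.3. Properties of the rankings

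**Theorem 1.** *Let $d\ge0$, and let $F$ be any nondegenerate distribution with finite variance. For independent features with distribution $F$, the ranking of order $d$ is consistent in $\mathcal M_d$ if and only if*

$$K\le d+2.$$

*For $K\le d+2$, the features need not be identically distributed.*

One might expect that only a weak feature can be lost. The next result shows otherwise.

**Theorem 2.** *Let $d\ge0$, $K\ge d+3$, $p\ge2$ and $\delta\in(0,1)$, and let the features be standard Gaussian. There is a distribution in $\mathcal M_d$ whose relevant features are $x_1$ and $x_2$, such that $x_1$ is invisible at order $d$ and*

$$
P[y_1=\dots=y_K=I(x_1>0)]\ge1-\delta. \tag{4}
$$

*For $d=1$, this distribution can be chosen in $\mathcal M_0$.*

The variable $I(x_1>0)$ is a fair coin independent of the other features. By (4), no classifier using only $x_2,\dots,x_p$ predicts any label with accuracy above $1/2+\delta$. Yet by Propositions 1 and 2, $x_2$ is ranked first with probability tending to one, while $imp_d(x_1)$ stays bounded in probability.

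Exact invisibility requires tuned parameters, but the inversion of $x_1$ and $x_2$ is stable. The limits of $imp_d/n$ are continuous in the parameters, so the inversion persists on an open set.

It is also natural to keep the simple model $\mathcal M_0$ and raise only the order of the ranking. For general independent features, this leaves the threshold unchanged.

**Theorem 3.** *Let $d\ge1$, $K\ge d+3$ and $\delta\in(0,1)$, and let $x_1$ be uniform on $\{-1,1\}$. There are $a>0$ and an independent, finitely valued feature $x_2$ with the following property. If the labels are conditionally independent with*

$$P(y_k=1\mid\mathbf x)=\sigma(ax_1+x_2),\qquad k=1,\dots,K,$$

*then $x_1$ is invisible at order $d$ and (4) holds.*

### 3.4. Why $d+2$ labels?

Here is the idea behind the proofs. If the regressions are exact, the scores of $x_j$ depend on $f(\mathbf y)=E[x_j\mid\mathbf y]$ only through its increments along edges of the cube. Each edge is weighted roughly by the smaller of its two endpoint probabilities.

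When $\pi$ has two modes, a large jump of $f$ between them receives little weight. Small increments near the modes can cancel it. A second feature can produce those increments, because features become dependent once the labels are given.

For $K\le d+2$, there is an algebraic obstruction to complete cancellation. The functions $q\,r_k$ in (3) span all centered polynomials of degree at most $d+1$, and Proposition 2 applies. One more label removes this obstruction.

## 4. A ranking that is consistent for any number of labels

Proposition 2 suggests a simple remedy.

**Algorithm 1 (least squares ranking).**

1. Form the matrix of monomials $y_T$ with $|T|\le d+1$, and factorize it once.
2. Regress each $x_j$ on its columns by least squares, and record the coefficient of determination $R_j^2$.
3. Sort the features by decreasing $R_j^2$.

For an irrelevant feature, $R_j^2\to0$. For a relevant feature, the limit is at least $\operatorname{Corr}(x_j,Q_j(\mathbf y))^2>0$. Hence Algorithm 1 is consistent in $\mathcal M_d$ for every $K$. For $d=0$ it takes $O(nK)$ operations per feature, as does *ising+score*, and it needs no normalizing constant. The statistic itself is classical and is used, for example, in multivariate genetic association tests [12].

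## 5. An example with four labels

The labels in Theorems 2 and 3 are nearly identical. The following calculation shows that invisibility also occurs with less extreme dependence.

Let $x_1$ be uniform on $\{-1,1\}$. Let $x_2$ equal $0$ with probability $\omega$, and $\pm1$ with probability $(1-\omega)/2$ each. Let $\tilde y_k=2y_k-1$, $k=1,\dots,4$, be conditionally independent with mean $\mu=\tanh(ax_1+cx_2)$.

Consider the logistic function $p_1$ that equals $1/28$, $1/4$, $3/4$, $27/28$ when $0,1,2,3$ of the other labels equal one. Its residual satisfies

$$28r_1=14\tilde y_1-5(\tilde y_2+\tilde y_3+\tilde y_4)+2\tilde y_2\tilde y_3\tilde y_4.$$

For $l\ne1$, sign symmetry gives $Er_1=E[x_1\tilde y_lr_1]=0$, and conditional independence gives

$$28E[\tilde y_lr_1]=6E\mu^2-5,\qquad 28E[x_1r_1]=E[x_1(2\mu^3-\mu)].$$

If both right-hand sides vanish, then $p_1$ is the population fit and $x_1$ is invisible at orders $0$ and $1$. In the limit $c=\infty$, this happens for $\omega=1/3$ and $\tanh a=1/\sqrt2$.

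For large finite $c$ and $a$ near this value, choose $\omega$ so that $E\mu^2=5/6$. The second expression is then continuous in $a$. As $c\to\infty$, it tends to a positive multiple of $2\tanh^2a-1$, so it has a zero near the same value. At that zero both procedures miss $x_1$, although its correlation with every label is close to $1/(3\sqrt2)\approx0.24$.

## 6. Conclusions and future work

With independent features and a correct model, *ising+score* is guaranteed to find all relevant features only for $K\le2$, and *ising inter+score* only for $K\le3$. Each further order of interactions extends the guarantee by one label. Beyond the threshold, the ranking can miss an almost perfect predictor, while the least squares ranking remains consistent.

These are worst-case results, and we have not studied how often near cancellation occurs in real data. We also do not know whether, for $d\ge2$, a feature can be invisible in $\mathcal M_0$ when all features are Gaussian. Theorem 2 uses higher-order interactions in that range, and Theorem 3 uses discrete features.

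## Appendix

### A.1. Proof of Proposition 1

Fix $k$ and $w=x_jy_T$. Let $\phi$ be the vector of monomials spanning $\mathcal P^{(k)}_{\bar d}$, and put

$$W=p_k(1-p_k),\qquad\tilde w=w-E[Ww\phi]^TE[W\phi\phi^T]^{-1}\phi.$$

Since (1) is positive, $x_j$ is nondegenerate given $\mathbf y$. Hence $E[W\tilde w^2]>0$.

The fitted coefficient vector is a smooth function of the empirical label frequencies near $\pi$. By the delta method,

$$\hat\theta-\theta=E[W\phi\phi^T]^{-1}\,n^{-1}\sum_i\phi^{(i)}r_k^{(i)}+o_P(n^{-1/2}).$$

A Taylor expansion of the numerator of $u_k(w)$ now gives

$$
u_k(w)=\frac{\big(n^{-1/2}\sum_i\tilde w^{(i)}r_k^{(i)}+o_P(1)\big)^2}{E[W\tilde w^2]+o_P(1)}.
$$

By (2), $E[\tilde wr_k]=E[wr_k]$. The law of large numbers and the multivariate central limit theorem give the convergence statements in parts 1 and 2.

An irrelevant feature $x_l$ is independent of the labels and the other features jointly, so (2) makes it invisible. For $w=x_l$ we have $\tilde wr_1=(x_l-Ex_l)r_1$. This variable has positive variance and is uncorrelated with every summand belonging to $x_j$. Thus $u_1(x_l)$ converges to a positive multiple of a $\chi_1^2$ variable, jointly with $imp_d(x_j)$, and the two limits are independent. Since $imp_d(x_l)\ge u_1(x_l)$, part 3 follows. ∎

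### A.2. Proof of Proposition 2

For a relevant feature, (1) gives

$$\frac{\partial}{\partial x_j}E[Q_j(\mathbf y)\mid\mathbf x]=\operatorname{Var}(Q_j(\mathbf y)\mid\mathbf x)>0.$$

By independence of the features, $E[Q_j(\mathbf y)\mid x_j]$ is strictly increasing. This proves part 1.

For part 2, choose $k$ such that $D_kQ_j\ne0$ for some $j\ge1$. The log-odds of $y_k$ given $(\mathbf x,\mathbf y_{-k})$ are $\lambda=D_kQ_0+\sum_jx_jD_kQ_j$. Put $\lambda^*=\sigma^{-1}(p_k)$. By (2),

$$
\sum_jE[x_j(D_kQ_j)r_k]=E[(\lambda-\lambda^*)r_k]=E[(\lambda-\lambda^*)(\sigma(\lambda)-\sigma(\lambda^*))]>0.
$$

The inequality is strict because $\lambda$ is nondegenerate for some value of $\mathbf y_{-k}$. Since $D_kQ_j\in\mathcal P_d^{(k)}$, some relevant feature violates (3). ∎

### A.3. Proof of sufficiency in Theorem 1

Let $\mathcal R$ be the span of the functions $q\,r_k$ in (3). By (2), they have mean zero. We show that, for $K\le d+2$, the space $\mathcal R$ contains $Q-EQ$ for every $Q\in\mathcal P_{d+1}$. An invisible feature then has $\operatorname{Cov}(x_j,Q_j)=0$ and is irrelevant by Proposition 2. Consistency follows from Proposition 1.

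Let $d=0$. The case $K=1$ is immediate. For $K=2$ we have

$$r_1=y_1-\alpha_1-\beta_1y_2,\qquad r_2=y_2-\alpha_2-\beta_2y_1.$$

Each $\beta_k$ is a difference of two probabilities in $(0,1)$, so $\beta_1\beta_2\ne1$. Thus $r_1$ and $r_2$ span the centered affine functions.

Let $d\ge1$. Since $\pi$ is positive, there is a positive distribution $\tilde\pi$ with $\log\tilde\pi\in\mathcal P_{d+1}$ that has the same expectations as $\pi$ on $\mathcal P_{d+1}$. It is the maximum likelihood projection of $\pi$ on this exponential family. Its conditional probabilities $\tilde p_k$ have log-odds in $\mathcal P_d^{(k)}$.

Because $K-1\le d+1$, every function of $\mathbf y_{-k}$ lies in $\mathcal P_{d+1}$. Hence $q(y_k-\tilde p_k)\in\mathcal P_{d+1}$ for $q\in\mathcal P_d^{(k)}$. This function has mean zero under $\tilde\pi$, and therefore under $\pi$. So $p_k=\tilde p_k$ and $\mathcal R\subset\mathcal P_{d+1}$.

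Suppose that $Q\in\mathcal P_{d+1}$ is orthogonal to $\mathcal R$ in $L^2(\tilde\pi)$. Taking $q=D_kQ$ gives

$$0=E_{\tilde\pi}[Q\,(D_kQ)\,r_k]=E_{\tilde\pi}[(D_kQ)^2p_k(1-p_k)]$$

for every $k$, so $Q$ is constant. Thus $\mathcal R$ is the whole centered subspace of $\mathcal P_{d+1}$. ∎

### A.4. Auxiliary facts

An edge $e$ of the cube in direction $k$ has endpoints $e^0$ and $e^1$, at which $y_k=0$ and $y_k=1$. Put

$$\Delta_ef=f(e^1)-f(e^0),\qquad a_e=\pi(e^1)r_k(e^1),\qquad b_e=a_e+\pi(e^0)r_k(e^0).$$

For any $f$ and any function $q$ of $\mathbf y_{-k}$,

$$
E[f\,q\,r_k]=\sum_eq(e)\big[a_e\Delta_ef+b_ef(e^0)\big], \tag{5}
$$

where the sum runs over the edges in direction $k$. Equation (2) reads $\sum_eq(e)b_e=0$.

Given $H\in\mathcal P_{\bar d+1}$, define the *height* of $e$ as $H(e)=\max(H(e^0),H(e^1))$. We consider label distributions satisfying

$$
C^{-1}\varepsilon^{H(\mathbf y)}\le\pi(\mathbf y)\le C\varepsilon^{H(\mathbf y)}\qquad\text{for all }\mathbf y, \tag{6}
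$$

where $0<\varepsilon<1$. The constants in the next two lemmas depend only on $C$, $H$, $K$ and $d$.

**Lemma 1.** *Under (6), $a_e\asymp\varepsilon^{H(e)}$ and $b_e=O(\varepsilon^{H(e)})$.*

*Proof.* For edges in direction $k$, let $\lambda=D_k\log\pi$ and $\lambda^*=\sigma^{-1}(p_k)$. By (6), $\xi=\lambda-(\log\varepsilon)D_kH$ is bounded. The mean value theorem gives

$$b_e=(\pi(e^0)+\pi(e^1))\big(\sigma(\lambda(e))-\sigma(\lambda^*(e))\big)=\omega_e\big(\lambda(e)-\lambda^*(e)\big)$$

with $\omega_e>0$. By (2), $\lambda^*$ is the weighted least squares projection of $\lambda$ on $\mathcal P^{(k)}_{\bar d}$. This space contains $D_kH$, so $\lambda-\lambda^*$ is the residual from projecting $\xi$.

Such projections are bounded uniformly in the weights [13]. Indeed, let $\Phi$ be the design matrix. By Cramer's rule and the Cauchy–Binet formula, the coefficient vector is a convex combination of the vectors $\Phi_B^{-1}\xi_B$. Here $B$ ranges over the sets of rows for which $\Phi_B$ is square and invertible.

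Thus $\lambda-\lambda^*=O(1)$, and both $p_k$ and $1-p_k$ are within constant factors of the corresponding conditional probabilities under $\pi$. Consequently $a_e$ and $-\pi(e^0)r_k(e^0)$ are both of order

$$\frac{\pi(e^0)\pi(e^1)}{\pi(e^0)+\pi(e^1)}\asymp\varepsilon^{H(e)}.\qquad∎$$

We use three constructions. Each specifies a polynomial $H\ge0$ vanishing exactly at $\mathbf 0$ and $\mathbf 1$, a space $V$ of polynomials vanishing at $\mathbf 0$, edges $e_i$ with directions $k_i$, and test functions $q_i$.

**Case A ($d=0$, $K=3$).** Take $H=y_1+y_2+6y_3-4y_3(y_1+y_2)$, which has the following values.

| $\mathbf y$ | 000 | 100 | 010 | 110 | 101 | 011 | 001 | 111 |
|---|---|---|---|---|---|---|---|---|
| $H$ | 0 | 1 | 1 | 2 | 3 | 3 | 6 | 0 |

Each direction has a unique lowest edge. These are $e_1=(000,100)$, $e_2=(000,010)$ and $e_3=(110,111)$. Let $V$ be the linear forms and let $q_i=1$.

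**Case B ($d=0$, $K\ge4$).** Take $H=|\mathbf y|(K-|\mathbf y|)$. In direction $k$, the edge $e_k$ at $\mathbf 0$ and the edge $e_k'$ at $\mathbf 1$ have height $K-1$. All other edges have height at least $2(K-2)>K-1$. Again let $V$ be the linear forms and let $q_i=1$.

**Case C ($d\ge1$, $K\ge d+3$).** Let $H$ be the following function of $s=|\mathbf y|$:

$$H(s)=s(K-s)\quad(d=1),\qquad H(s)=s(K-s)(s+\sqrt2K)\quad(d\ge2).$$

Both are strictly concave on $[0,K]$. The *level* of an edge is $|e^0|\in\{0,\dots,K-1\}$. There is a set $\mathcal S$ of $d+1$ levels whose heights are strictly below those of all other levels. For $d=1$, it is $\{0,K-1\}$. For $d\ge2$, the irrationality of $\sqrt2$ makes $H(1),\dots,H(K-1)$ distinct. The heights of the levels are these numbers, with only the largest repeated, and $d+1\le K-2$.

For $s\in\mathcal S$, let $e_s$ be an edge of level $s$ in direction $1$. Let $q_s$ be the polynomial of degree at most $d$ in $|\mathbf y_{-1}|$ that equals $1$ at $s$ and $0$ on the rest of $\mathcal S$. Let $V$ be the span of $|\mathbf y|,\dots,|\mathbf y|^{d+1}$.

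In each case, consider the equations

$$E[x_1q_ir_{k_i}]=0\qquad\text{for all }i. \tag{7}$$

In cases A and B, they define invisibility at order $0$. In case C, they imply invisibility at order $d$ whenever the law of $(x_1,\mathbf y)$ is invariant under permutations of the labels. Indeed, uniqueness of the fits then shows that $E[x_1y_Tr_k]$ depends only on $|T|$. Summing over the sets $T\not\ni1$ of size $l\le d$ gives $E\big[x_1\binom{|\mathbf y_{-1}|}{l}r_1\big]$, which vanishes by (7).

**Lemma 2.** *Assume (6). In case B, let $f(\mathbf 1-\mathbf y)=-f(\mathbf y)$. In case C, let $\pi$ and $f$ depend only on $|\mathbf y|$. There are numbers $A_i>0$, continuous in $\pi$ and independent of $f$, such that, as $\varepsilon\to0$,*

$$E[f\,q_ir_{k_i}]/A_i=\Delta_{e_i}f+o(1)\|f\|_\infty.$$

*Proof.* In case A, take $A_i=a_{e_i}$. By Lemma 1, all other edges in direction $i$ have $a_e,b_e=o(A_i)$. Equation (2) with $q=1$ then gives $b_{e_i}=o(A_i)$. Now apply (5).

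In case B, take $A_i=a_{e_i}+a_{e_i'}$. The other edges again have $a_e,b_e=o(A_i)$. Equation (2) with $q=1-y_l$ and $q=y_l$, for some $l\ne i$, gives $b_{e_i},b_{e_i'}=o(A_i)$. Since $\Delta_{e_i'}f=\Delta_{e_i}f$, the claim follows from (5).

In case C, the edges of one level have equal $a_e$ and equal $b_e$. Take $A_s=\binom{K-1}{s}a_{e_s}$. Every other level on which $q_s\ne0$ is strictly higher than level $s$, so its edges have $a_e,b_e=o(A_s)$. Equation (2) with $q=q_s$ gives $b_{e_s}=o(A_s)$, and (5) applies. ∎

In each case, the map $v\mapsto(\Delta_{e_i}v)_i$ is an isomorphism from $V$ onto $\mathbb R^{\dim V}$. In case C, this holds because the increments of $v$ form an arbitrary polynomial of degree at most $d$ in the level. Let $\Pi f$ be the element of $V$ with the same increments as $f$ on the edges $e_i$, and put $\Lambda f=(\Pi f)(\mathbf 1)$. Explicitly,

$$\Lambda f=\sum_ic_i\Delta_{e_i}f.$$

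In cases A and B, $c_i=1$. In case C, $c_s=\sum_{l=0}^{K-1}q_s(l)$, and so $\sum_{s\in\mathcal S}c_s=K$.

For $L>0$, let $E_\tau$ denote expectation under the density proportional to $e^{\tau t-t^2/2}/(1+e^{Lt})$. Define

$$m(\tau)=E_\tau t,\qquad\rho(\tau)=E_\tau\sigma(Lt).$$

**Lemma 3.** *In each case, for all large $L$, there are $g_0,g_1\in V$ with $g_0(\mathbf 1)=g_1(\mathbf 1)=L$ and*

$$\Lambda(m\circ g_0)>0>\Lambda(m\circ g_1).$$

*Proof.* The densities form an exponential family with full support. Hence $m$ and $\rho$ are strictly increasing, and $\rho$ has limits $0$ and $1$. The substitution $t\mapsto-t$ gives $\rho(L-\tau)=1-\rho(\tau)$. Integration by parts gives $m(\tau)=\tau-L\rho(\tau)$.

For a standard Gaussian $t$, we have $-m(0)=-2E[t/(1+e^{Lt})]\le E|t|<1$. Thus $\rho_0:=\rho(0)<1/L$. For $g\in V$ with $g(\mathbf 1)=L$,

$$\Lambda(m\circ g)=L\,[1-\Lambda(\rho\circ g)].$$

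In cases A and B, take $g_0=Ly_1$ and $g_1=L(y_1+y_2-y_3)$. Then $\Lambda(\rho\circ g_0)=1-2\rho_0<1$. For $g_1$, the first two edges contribute $1-2\rho_0$ each. The third contributes $\rho(L)-\rho(2L)$ in case A and $\rho(-L)-\rho(0)$ in case B. Both exceed $-\rho_0$, and any further edges contribute zero. So $\Lambda(\rho\circ g_1)>2-5\rho_0>1$ for $L\ge5$.

In case C with $d=1$, we have $c_0=c_{K-1}=K/2$. The choice $g_0=L|\mathbf y|/K$ works because $m$ is increasing. For $g_1=g_0+M|\mathbf y|(K-|\mathbf y|)$, the value $\Lambda(\rho\circ g_1)$ tends to $(K/2)(1-2\rho_0)$ as $M\to\infty$. This exceeds $1$ for $L\ge5$.

In case C with $d\ge2$, fix a level $s$ and put

$$g=L|\mathbf y|/K+M|\mathbf y|(K-|\mathbf y|)\big(|\mathbf y|-s-\tfrac12\big).$$

As $M\to\infty$, the function $\rho\circ g$ tends to $I(|\mathbf y|>s)$, except for errors of size $\rho_0$ at $\mathbf 0$ and $\mathbf 1$. Thus $\Lambda(\rho\circ g)\to c_s+O(1/L)$, where we set $c_s=0$ for $s\notin\mathcal S$. Taking $s\notin\mathcal S$ and $M$ large gives $g_0$. Since $\sum_{s\in\mathcal S}c_s=K>|\mathcal S|$, some $c_s$ exceeds $1$, and that level gives $g_1$. ∎

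### A.5. Proof of Theorem 2

Take the case that matches $d$ and $K$. Let $t$ and $z$ be independent standard Gaussian variables, and put

$$x_1=\frac{t+\eta z}{\sqrt{1+\eta^2}},\qquad x_2=\frac{z-\eta t}{\sqrt{1+\eta^2}}.$$

These are again independent and standard Gaussian. Fix $\eta>0$ so small that $x_1$ and $t$ have different signs with probability below $\delta/3$. Fix $L$ so large that Lemma 3 holds and $E\sigma(L|t|)>1-\delta/3$.

**The family of models.** For $\gamma\in[0,1]$, put $g_\gamma=(1-\gamma)g_0+\gamma g_1$. For $h\in V$ with $h(\mathbf 1)=0$, define

$$
P(\mathbf y\mid\mathbf x)=Z^{-1}\varepsilon^{H(\mathbf y)}\exp[t\,g_\gamma(\mathbf y)+z\,h(\mathbf y)], \tag{8}
$$

where $Z$ is the normalizing sum. This has the form (1), with

$$Q_0=(\log\varepsilon)H,\qquad Q_1=\frac{g_\gamma+\eta h}{\sqrt{1+\eta^2}},\qquad Q_2=\frac{h-\eta g_\gamma}{\sqrt{1+\eta^2}},$$

and $Q_j=0$ for $j>2$. Both $Q_1$ and $Q_2$ vanish at $\mathbf 0$ but not at $\mathbf 1$, so both features are relevant.

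**The limit of the scores.** Let $(\gamma,h)$ range over a compact set. We have $Z\ge1$, and $Z$ extends continuously to $\varepsilon=0$ with value $1+e^{Lt}$. By dominated convergence,

$$\varepsilon^{-H(\mathbf y)}\pi(\mathbf y)=E\big[e^{tg_\gamma(\mathbf y)+zh(\mathbf y)}/Z\big]$$

is positive and jointly continuous in $(\varepsilon,\gamma,h)$, including at $\varepsilon=0$. So (6) holds uniformly. The same continuity holds when the factor $t+\eta z$ is inserted in the expectation. At $\varepsilon=0$ the integrals over $t$ and $z$ separate. Hence, uniformly,

$$f_\varepsilon(\mathbf y):=E[t+\eta z\mid\mathbf y]\longrightarrow m(g_\gamma(\mathbf y))+\eta h(\mathbf y).$$

In case B, the joint law is invariant under

$$(t,z,\mathbf y)\mapsto(-t,-z,\mathbf 1-\mathbf y), \tag{9}$$

because $g_\gamma$ and $h$ are linear. In case C, it is invariant under permutations of the labels. So Lemma 2 applies to $f_\varepsilon$ in every case.

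Let $\Psi_\varepsilon(\gamma,h)$ be the element of $V$ whose increment on $e_i$ is $E[(t+\eta z)q_ir_{k_i}]/A_i$. It is continuous in $(\gamma,h)$, and it vanishes exactly when (7) holds. By Lemma 2, uniformly on compact sets,

$$
\Psi_\varepsilon(\gamma,h)\longrightarrow\Psi_0(\gamma,h):=\Pi(m\circ g_\gamma)+\eta h. \tag{10}
$$

**An exact zero.** We use the Poincaré–Miranda theorem [14]: a continuous map from a box in $\mathbb R^J$ to $\mathbb R^J$ has a zero if, for every $i$, its $i$-th component has opposite signs on the two faces perpendicular to the $i$-th axis.

Choose linear coordinates $\kappa_1,\dots,\kappa_J$ on $V$ with $\kappa_J(v)=v(\mathbf 1)$. Then $\kappa_1,\dots,\kappa_{J-1}$ parametrize $h$. Consider the box

$$|\kappa_i(h)|\le R\quad(i<J),\qquad0\le\gamma\le1.$$

The function $\Pi(m\circ g_\gamma)$ is bounded in $\gamma$. So for large $R$ and $i<J$, the component $\kappa_i(\Psi_0)$ is positive on the face $\kappa_i(h)=R$ and negative on the opposite face. The last component is $\Lambda(m\circ g_\gamma)$. By Lemma 3, it is positive at $\gamma=0$ and negative at $\gamma=1$.

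Fix such an $R$. By (10), these strict inequalities hold for $\Psi_\varepsilon$ when $\varepsilon>0$ is small. Hence $\Psi_\varepsilon$ has a zero in the box, and at this zero $x_1$ is invisible at order $d$.

**Prediction.** Uniformly on the box,

$$P[y_1=\dots=y_K=I(t>0)]=E[\max(1,e^{Lt})/Z]\longrightarrow E\sigma(L|t|).$$

The choices of $L$ and $\eta$ give (4) for small $\varepsilon$.

**Constant interactions for $d=1$.** Use the distribution obtained in case B, which lies in $\mathcal M_0$. Orders $0$ and $1$ use the same fits. By (9) and uniqueness of the fits, $r_k(\mathbf 1-\mathbf y)=-r_k(\mathbf y)$. Thus $x_1(y_l-\frac12)r_k$ changes sign under (9), and

$$E[x_1y_lr_k]=\tfrac12E[x_1r_k]=0.$$

So $x_1$ is also invisible at order $1$. ∎

**Remark 1.** The failure at order $0$ persists when intercepts are excluded from both the model and the fits. Take $K=6$, $S_1=y_1+y_2+y_3$, $S_2=y_4+y_5+y_6$ and

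$$H=9-3\binom{S_1}2-3\binom{S_2}2+2S_1S_2.$$

Apart from a constant, $H$ contains only products $y_ky_l$. It is invariant under $\mathbf y\mapsto\mathbf 1-\mathbf y$. It vanishes at $111000$ and $000111$, equals $6$ at their neighbors, and is at least $9$ elsewhere. After complementing the first three labels, it therefore has the same lowest edges as case B.

Lemma 1 still holds, since $D_kH$ lies in the intercept-free regression space. In Lemma 2, take as $q$ one original label from each block, different from $y_k$. The argument above then gives $E[x_1r_k]=0$ for all $k$, while the sign of $x_1$ determines all six labels with probability at least $1-\delta$.

### A.6. Proof of necessity in Theorem 1

Let $K\ge d+3$. Standardizing the features preserves $\mathcal M_d$ and invisibility, so assume that $F$ has mean zero and variance one. Use case A or B for $d=0$, and case C for $d\ge1$. Fix the box and a small $\varepsilon$ from Section A.5. In (8), replace $x_1$ and $x_2$ by

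$$X_1=M^{-1/2}\sum_{j=1}^Mx_j,\qquad X_2=M^{-1/2}\sum_{j=M+1}^{2M}x_j,$$

where the $x_j$ are independent with distribution $F$. This gives a member of $\mathcal M_d$ with $2M$ relevant features.

As $M\to\infty$, the pair $(X_1,X_2)$ converges in distribution to a standard Gaussian pair. The variables $X_1$ are uniformly integrable because $EX_1^2=1$. The probabilities (8) are bounded and jointly continuous in the features and parameters. Therefore $P(\mathbf y=\mathbf v)$ and $E[X_1I(\mathbf y=\mathbf v)]$ converge to their Gaussian values for each $\mathbf v$, along every convergent sequence of parameters. By compactness, the convergence is uniform on the box.

The fits are continuous in $\pi$, so the quantities $E[X_1q_ir_{k_i}]$ also converge uniformly. Keeping the Gaussian normalizers $A_i$, we obtain the same strict signs on the faces of the box for large $M$. The Poincaré–Miranda theorem gives parameters at which $X_1$ satisfies (7). In case C the law is still invariant under permutations of the labels, so $X_1$ satisfies (3) in every case.

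By symmetry, $x_1,\dots,x_M$ have equal population scores. Hence each of them is invisible. Add one irrelevant feature and apply part 3 of Proposition 1. ∎

### A.7. Proof of Theorem 3

We first choose the distributions $P_\pm$ of $\mathbf y$ given $x_1=\pm1$, and then realize them in the stated model.

**The conditional distributions.** Use case C and take $\pi(\mathbf y)\propto\varepsilon^{H(\mathbf y)}$. The regressions are then exact, so all $b_e=0$. For every level $s$, let $A_s$ be the sum of $a_e$ over its edges in direction $1$.

Fix a level $s^*\notin\mathcal S$. Let $g$ be the function of $|\mathbf y|$ with $g(\mathbf 0)=0$ whose increments are $1$ at level $s^*$, $-q_s(s^*)A_{s^*}/A_s$ at each level $s\in\mathcal S$, and $0$ elsewhere. By (5), $E[g\,q_sr_1]=0$ for all $s\in\mathcal S$.

By Lemma 1, $g\to I(|\mathbf y|>s^*)$ as $\varepsilon\to0$, and so $E_\pi g\to1/2$. Put

$$f=2(1-\delta)(g-E_\pi g),\qquad P_\pm=\pi\,(1\pm f).$$

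The values of $1\pm f$ tend to $\delta$ or $2-\delta$. So $P_\pm$ are positive probability distributions for small $\varepsilon$. With these conditional distributions, the label marginal is $\pi$ and $E[x_1\mid\mathbf y]=f$. Thus (7) holds and $x_1$ is invisible. Also, $P_+(\mathbf 1)$ and $P_-(\mathbf 0)$ tend to $1-\delta/2$, which gives (4).

**A mixture representation.** Let $B_\mu$ be the law of $K$ independent Bernoulli variables with mean $\mu$. We use the truncated Stieltjes moment theorem [15]. It states that if the matrices

$$(m_{i+j})_{0\le i,j\le K/2}\qquad\text{and}\qquad(m_{i+j+1})_{0\le i,j\le(K-1)/2}$$

are positive definite, then $m_s=\int v^s\,d\nu(v)$ for $0\le s\le K$, with a finitely supported positive measure $\nu$ on $[0,\infty)$. Since $v^{|\mathbf y|}=(1+v)^KB_{v/(1+v)}(\mathbf y)$, the function $m_{|\mathbf y|}$ is then a nonnegative combination of the $B_\mu$.

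Apply this to $P_+'=P_+-\frac12B_1$ and $P_-'=P_--\frac12B_0$. Each has total mass $1/2$ and has the form $m_{|\mathbf y|}$ with $m_s\asymp\varepsilon^{H(s)}$. For $i\ne j$ and $l\in\{0,1\}$, strict concavity of $H$ gives

$$\frac{m_{i+j+l}}{\sqrt{m_{2i+l}\,m_{2j+l}}}\asymp\varepsilon^{H(i+j+l)-[H(2i+l)+H(2j+l)]/2}\longrightarrow0.$$

So both matrices are positive definite for small $\varepsilon$, which we now fix. The identity

$$(P_-,P_+)=(\tfrac12B_0,P_+')+(P_-',\tfrac12B_1)$$

places $(P_-,P_+)$ in the convex hull of the pairs $(B_0,B_\mu)$ and $(B_\mu,B_1)$, $0\le\mu\le1$.

Positive definiteness is an open condition. Hence $(P_-,P_+)$ is an interior point of this hull, in the affine space of pairs of exchangeable signed measures of mass one. It is therefore interior to the convex hull of finitely many such pairs.

**Finite coefficients.** Each of these pairs is a limit, as $a\to\infty$, of pairs

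$$\big(B_{\sigma(c-a)},B_{\sigma(c+a)}\big). \tag{11}$$

For $0<\mu<1$, take $c=\sigma^{-1}(\mu)\mp a$. For the remaining pairs, take $c=-2a$, $0$ or $2a$.

An interior point of a polytope stays inside when the generating points move slightly. So for a large finite $a$, the pair $(P_-,P_+)$ is a finite convex combination of pairs (11). Let $x_2$ take the corresponding values $c$, with the weights as probabilities. The model of Theorem 3 then has exactly the conditional distributions $P_\pm$. The feature $x_2$ is nondegenerate, since otherwise Proposition 2 would make $x_1$ visible. ∎
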